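# MONOTONICITY OF SGD WITH RANDOM FEATURES: AN ELEMENTARY PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When alternatives are scored through shared features, learning from one comparison can move the scores in an unintended direction. A recent theorem shows that this is unlikely for $A$ pairwise independent sub-Gaussian feature vectors in dimension $D\gg\log A$, in each of three random models. Its proof relies on the Hanson–Wright inequality and on separate estimates for bilinear forms. We prove the whole theorem without quoting any concentration result: *(i)* for independent coordinates, one scalar inequality controls norms and inner products together; *(ii)* Gaussian features reduce to this case by a rotation; and *(iii)* for features on a sphere, Markov's inequality suffices. The hypotheses are unchanged and the constants become explicit.

## 1 INTRODUCTION

Rating systems and preference models adjust their scores after each comparison. An alternative that does better than predicted should gain from the adjustment, both in its own score and relative to every competitor. With one free parameter per alternative this is automatic. With shared features, it depends on the angles between the feature vectors.

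Anonymous (2026) studies this question for Stochastic Gradient Descent (SGD) on generalized linear comparison models. Their main monotonicity guarantee, Theorem 2, says that random features have both properties with high probability once the dimension is a large enough multiple of $\log A$. Theirs is the only proof of the full statement that we know. It imports four tools from Vershynin (2026): the Hanson–Wright inequality, two lemmas on exponential moments of bilinear forms, and a bound on the sub-Gaussian norm of a vector with independent coordinates. A Bernstein-type tail argument is needed as well.

We keep their deterministic reduction to the Gram matrix, which we prove again, and replace the probabilistic argument. Our contributions are the following.

- We prove their theorem in all three cases, under pairwise independence, with failure probability at most $A^2e^{-\rho^2D/512}$ (Theorem 2). The original bound is $2A^2e^{-c\rho^2D}$ for an unspecified $c>0$. Our proof, in Appendix B.2, uses the exponential series, Markov's inequality and a union bound. None of the four tools is used or rederived.
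- As a by-product, $\rho^2$ improves to $\rho$ in two of the three cases. An example shows that it cannot in the remaining one (Remark 1).

Appendix A discusses earlier work and the origin of each ingredient.

## 2 Model and learning algorithm

Let $\mathcal A$ be a set of $A$ alternatives with feature vectors $x_a\in\mathbb R^D$. A parameter $\beta\in\mathbb R^D$ assigns the score $\theta_a\triangleq\langle\beta,x_a\rangle$ to $a$. A comparison of $a$ with $b$ that has outcome $r\in\mathbb R$ incurs the loss $\Phi(\theta_a-\theta_b)-r(\theta_a-\theta_b)$, where $\Phi$ is the cumulant generating function of a distribution with finite exponential moments.

Write $\delta\triangleq r-\Phi'(\theta_a-\theta_b)$ for the residual. A gradient step of size $\eta>0$ adds $\eta\delta(x_a-x_b)$ to $\beta$. The induced update rule $\mathcal U$ therefore sends the score vector $\theta$ to $\theta+\Delta$, where

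$$\Delta_c\triangleq\eta\,\delta\,\langle x_a-x_b,x_c\rangle,\qquad c\in\mathcal A.\tag{1}$$

## 3 Monotonicity of SGD updates

### 3.1 Definition and geometric conditions

The definition and characterization below are due to Anonymous (2026).

**Definition 1.** Fix $P\subseteq\mathcal A^2$. We call $\mathcal U$

- *individually monotone on $P$* when $\delta\Delta_a\ge0$,
- *weakly gap monotone on $P$* when $\delta(\Delta_a-\Delta_b)\ge0$,
- *gap monotone on $P$* when $\delta(\Delta_a-\Delta_c)\ge0$ for all $c\in\mathcal A$,

in each case for all $\theta\in\mathbb R^{\mathcal A}$, $(a,b)\in P$ and $r\in\mathbb R$. If $P$ is not mentioned, it is $\mathcal A^2$.

**Theorem 1.** *Weak gap monotonicity on $P$ always holds. In addition,*

1. *individual monotonicity on $P$ is equivalent to $\langle x_a-x_b,x_a\rangle\ge0$ for all $(a,b)\in P$;*
2. *gap monotonicity on $P$ is equivalent to $\langle x_a-x_b,x_a-x_c\rangle\ge0$ for all $(a,b)\in P$ and $c\in\mathcal A$.*

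The verification is in Appendix B.1.

### 3.2 Monotonicity for sub-Gaussian random features

We use the same sub-Gaussian norm as the original statement. A real random variable $X$ has norm at most $K$ when $\mathbb E\,e^{X^2/K^2}\le2$. A random vector $x$ has norm at most $K$ when $\langle x,v\rangle$ does for every unit vector $v$.

**Theorem 2.** *Suppose that the random vectors $x_a\in\mathbb R^D$, $a\in\mathcal A$, are centered and pairwise independent, and that the family is of one of the following types.*

1. *Each $x_a$ has independent coordinates, all of variance at least $\sigma^2$ and sub-Gaussian norm at most $K$. Set $\rho\triangleq\sigma^2/K^2$.*
2. *Each $x_a$ has law $\mathcal N(0,\Sigma)$, with $\Sigma$ positive definite. Set $\rho\triangleq\lambda_{\min}(\Sigma)/\lambda_{\max}(\Sigma)$.*
3. *Each $x_a$ has length $\sqrt D$ almost surely and sub-Gaussian norm at most $K$. Set $\rho\triangleq1/K^2$.*

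*Then*

$$\mathbb P(\mathcal U\text{ is individually and gap monotone})\ge1-A^2e^{-\rho^2D/512}.$$

*This probability therefore tends to $1$ when $\rho^2D/512-2\log A\to\infty$, for instance when $A\to\infty$, $D=\omega(\log A)$ and $\rho$ stays bounded away from $0$.*

By Theorem 1, it is enough that the diagonal entries of the Gram matrix be large and the other entries small. In Case 1, *every* entry is a sum of $D$ independent products, so one scalar computation covers both kinds. A common rotation does not change the Gram matrix, so Case 2 is an instance of Case 1. In Case 3 the diagonal is constant, and every other entry is a multiple of a one-dimensional projection, which the hypothesis controls directly. Appendix B.2 gives the complete proof.

*Remark 1.* In Case 3, the failure probability is at most $A^2e^{-\rho D/16}$. In Case 2, it is at most $A^2e^{-R/512}$, where $R\triangleq\operatorname{Tr}\Sigma/\lambda_{\max}(\Sigma)\ge\rho D$ is the effective rank. In Case 1, $\rho^2$ cannot be replaced by $\rho^p$ for any $p<2$, whatever the universal constants. These claims are proved in Appendix B.3 and are not needed for Theorem 2.

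# Supplementary material

## A Additional related work

**Point sets without obtuse angles.** Gap monotonicity says that the feature vectors span no obtuse angle. Danzer & Grünbaum (1962) showed that at most $2^D$ distinct points can have this property. Erdős & Füredi (1983) obtained exponentially large acute sets from random vertices of the cube. Pach & Swanepoel (2014) analyze a variant of that construction by factoring an exponential moment over the coordinates, as we do in Case 1. These arguments examine triples of independent points. Under pairwise independence, we work with events involving at most two.

**Stochastic separation.** The strict form of the condition for individual monotonicity is known as Fisher separability. Gorban & Tyukin (2017) prove separation results of this kind for balls and bounded product distributions. Grechuk et al. (2020) give optimal bounds for several families, and Grechuk et al. (2026) treat more general separating hyperplanes. Fixing one vector and projecting the other onto it, as in Case 3, is the usual route to near-orthogonality on the sphere (see, e.g., Gorban et al., 2015).

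**Concentration of Gram matrices.** Inequality (3) below combines two classical ideas. One is the termwise bound on the exponential series behind Bernstein's inequality (van der Vaart & Wellner, 1996, §2.2.2). The other is the use of $2|uv|\le u^2+v^2$ to show that a product of sub-Gaussian variables is subexponential (Vershynin, 2026, Chapter 2). Treating diagonal and off-diagonal entries alike is familiar from covariance estimation (Ravikumar et al., 2008, Lemma 1). Ziemann (2025) simplifies the proof of the Hanson–Wright inequality itself. That proof still needs a Gaussian comparison and a separate estimate for the diagonal terms.

**Positioning.** The statement of Theorem 2, up to constants, and the sufficient condition (2) below come from Anonymous (2026, Theorem 2 and the proof of Lemma 8). We claim no new concentration technique. Our contribution is to show that the theorem needs no theory of quadratic or bilinear forms. The original proof bounds inner products of arbitrary sub-Gaussian vectors before separating the three cases. Separating the cases first leaves only scalar estimates.

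## B Proofs on monotonicity

### B.1 Geometric conditions

*Proof of Theorem 1.* We repeat the original computation. By (1),

$$\delta\Delta_a=\eta\delta^2\langle x_a-x_b,x_a\rangle,\qquad \delta(\Delta_a-\Delta_c)=\eta\delta^2\langle x_a-x_b,x_a-x_c\rangle.$$

The factor $\eta\delta^2$ is nonnegative, and is positive for a suitable $r$. This gives both equivalences. For $c=b$, the second inner product is $\|x_a-x_b\|^2\ge0$. □

### B.2 Random features

*Proof of Theorem 2.* Let $G_{ab}\triangleq\langle x_a,x_b\rangle$ and $s\triangleq\rho D/4$. Both monotonicity properties hold whenever

$$G_{aa}\ge3s\quad\text{for all }a,\qquad |G_{ab}|\le s\quad\text{for all }a\ne b.\tag{2}$$

Indeed, for distinct indices the inner products in Theorem 1 are $G_{aa}-G_{ab}\ge2s$ and $G_{aa}-G_{ab}-G_{ac}+G_{bc}\ge0$. When two indices coincide, they are zero or a squared norm.

By Theorem 1, a common rotation or positive rescaling of the features does not affect monotonicity. In Cases 1 and 3 we divide all features by $K$, keeping the value of $\rho$. Then $\mathbb E\,G_{aa}\ge\rho D=4s$, and every coordinate satisfies $1+\mathbb E\,x_{a,i}^2\le\mathbb E\,e^{x_{a,i}^2}\le2$. In particular, $\rho\le1$.

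*Case 1.* Let $u,v\in\mathbb R$ and $|t|\le1$. For $k\ge2$ we have $(tuv)^k\le t^2(u^{2k}+v^{2k})/2$, so the exponential series gives

$$e^{tuv}\le1+tuv+t^2\left(\frac{e^{u^2}+e^{v^2}}2-1\right).\tag{3}$$

Fix $a,b\in\mathcal A$, possibly equal. The $D$ products $x_{a,i}x_{b,i}$ are independent, because each vector has independent coordinates and the two vectors are either identical or independent. Applying (3) to each product, and then $1+y\le e^y$, yields

$$\mathbb E\,e^{tG_{ab}}\le\prod_{i=1}^D\left(1+t\,\mathbb E[x_{a,i}x_{b,i}]+t^2\right)\le e^{t\,\mathbb EG_{ab}+t^2D}.\tag{4}$$

Markov's inequality with $t=\pm\rho/8$ now gives, for either sign,

$$\mathbb P\big(\pm(G_{ab}-\mathbb EG_{ab})>s\big)\le e^{\rho^2D/64-\rho s/8}=e^{-\rho^2D/64}.$$

We have $\mathbb EG_{aa}\ge4s$, and $\mathbb EG_{ab}=0$ for $a\neq b$. So (2) can fail only if one of $A+2\binom A2=A^2$ such deviations occurs. This has probability at most $A^2e^{-\rho^2D/64}$.

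*Case 2.* Rotate the features so that $\Sigma$ is diagonal, with entries $\lambda_i$. Each $x_a$ then has independent coordinates of variance at least $\lambda_{\min}$. For $K^2\triangleq8\lambda_{\max}/3$, the Gaussian integral gives

$$\mathbb E\,e^{x_{a,i}^2/K^2}=(1-2\lambda_i/K^2)^{-1/2}\le2.$$

Hence Case 1 applies with $3\rho/8$ in place of $\rho$, and $(3/8)^2/64\ge1/512$.

*Case 3.* After the rescaling, $G_{aa}=4s$ almost surely. For $a\ne b$, the unit vector $x_b/\sqrt{4s}$ is independent of $x_a$. Conditioning on it, the sub-Gaussian hypothesis gives $\mathbb E\,e^{G_{ab}^2/(4s)}\le2$. By Markov's inequality, $\mathbb P(|G_{ab}|>s)\le2e^{-s/4}$. Summing over the $\binom A2$ pairs, (2) fails with probability at most $A^2e^{-\rho D/16}\le A^2e^{-\rho^2D/16}$. □

### B.3 Dependence on $\rho$

*Proof of Remark 1.* The bound for Case 3 was obtained above.

In Case 2, rotate and rescale so that $\Sigma$ is diagonal and $\lambda_{\max}=3/8$. Convexity of $\lambda\mapsto(1-2\lambda)^{-1/2}$ on $[0,3/8]$ gives $\mathbb E\,e^{x_{a,i}^2}-1\le\lambda_i/\lambda_{\max}$. Inequality (3) then yields

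$$\mathbb E\,e^{tG_{ab}}\le e^{t\,\mathbb EG_{ab}+t^2R},\qquad |t|\le1,$$

and $\mathbb EG_{aa}=3R/8$. The argument following (4), with $s=3R/32$ and $t=\pm3/64$, bounds the failure probability by $A^2e^{-9R/4096}\le A^2e^{-R/512}$.

For Case 1, let $A=3$ and $\sigma=D^{-1/4}$. Take $x_1/\sigma$, $x_2$ and $x_3$ independent and uniform on $\{-1,1\}^D$. The hypotheses hold with $K^2=1/\log2$, so $\rho=(\log2)/\sqrt D$. Moreover,

$$\frac{\langle x_1-x_2,x_1-x_3\rangle}{\sqrt D}=1-\frac{G_{12}+G_{13}}{\sqrt D}+\frac{G_{23}}{\sqrt D}.$$

As $D\to\infty$, the middle term is centered with variance $2\sigma^2\to0$. The last term converges in law to a standard normal variable $Z$, by the central limit theorem. Gap monotonicity thus fails with probability at least $\mathbb P(Z<-1)-o(1)$. Since $\rho^pD\to\infty$ for every $p<2$, no bound of the form $CA^2e^{-c\rho^pD}$ with constants $C,c>0$ can hold. □
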